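# A short proof of the eigenvalue bounds for shift-splitting preconditioned singular saddle-point matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Shen and Yao (J. Inequal. Appl. 2016:256, 2016) located the spectrum of the shift-splitting preconditioned saddle-point matrix with a symmetric positive definite leading block, a rank-deficient constraint block and positive shifts. They counted the zero eigenvalues, enclosed the nonreal eigenvalues in the intersection of two discs, and bounded the real parts of all nonzero eigenvalues from both sides. This note proves all of these statements, with the same constants, by taking one inner product and two norms in the eigenvector equations. The proof needs no auxiliary result on saddle-point matrices and no block factorization.

**MSC:** 65F10; 65F08; 15A42

**Keywords:** singular saddle-point matrix; shift-splitting preconditioner; eigenvalue bounds

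## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $B\in\mathbb R^{m\times n}$, $m\le n$, have rank $r$. Linear systems with the nonsymmetric saddle-point matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix} \tag{1.1}
$$

occur in incompressible flow and in constrained optimization [1]. The matrix $\mathcal A$ is singular exactly when $r<m$. Shift-splitting preconditioning was introduced by Bai, Yin and Su [2], and was applied to nonsingular saddle-point problems in [3] and to singular ones in [4]. Up to a scalar factor, the preconditioner is

$$
\mathcal P_{SS}=\begin{bmatrix}\alpha I_n+A&B^T\\-B&\beta I_m\end{bmatrix},\qquad \alpha,\beta>0. \tag{1.2}
$$

The main result of Shi, Shen and Yao [5], Theorems 2.1-2.4, bounds the spectrum of $\mathcal P_{SS}^{-1}\mathcal A$ in terms of the extreme eigenvalues of $A$ and the extreme nonzero singular values of $B$. Their proof uses two singular value decompositions, an eigendecomposition, and a chain of similarity transformations built from block factors and matrix square roots. It also imports three results: the convergence of the shift-splitting iteration [6], Simoncini's theorem on block triangular preconditioners [7], and a bound of Axelsson on real parts [8]. Salkuyeh and Rahimian [9], following Ren, Cao and Niu [10], allow positive definite matrices as shifts. They replace the imported results by direct calculations but keep the chain of transformations.

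The proof below removes the chain as well. Its first steps are known. The substitution $\mu=\lambda/(1-\lambda)$ is used by Ahmad and Khatun [11], Section 4, to derive different bounds for three-by-three block systems. The inner product identity in Lemma 2.1, and the way it gives the disc of Theorem 2.1, appear in [9], proof of Theorem 1. Bounds for the real and imaginary parts of nonreal eigenvalues of matrices of the form (1.1), of the kind used here for $\mu$, are due to Benzi and Simoncini [12]. Estimating directly from the block eigenvector equations goes back at least to Rusten and Winther [13].

The contribution of this note is a direct proof of the real-part bounds of [5], in particular of the lower bound, which is the delicate part. A single estimate for the norm of the first block equation handles real and nonreal eigenvalues together.

Section 2 contains the complete proof, with the theorems numbered as in [5]. Section 3 gives two illustrations, and Section 4 concludes.

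## 2 Eigenvalue bounds for the preconditioned matrix $\mathcal P_{SS}^{-1}\mathcal A$

Throughout this section, $A$ is symmetric positive definite, $\operatorname{rank}(B)=r\le m$, and $\alpha,\beta>0$. We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^*$ for the conjugate transpose, and $\operatorname{range}(B)$ for the column space of $B$ in $\mathbb C^m$. Eigenvalues are counted with algebraic multiplicity.

Let $\eta_1$ and $\eta_n$ be the largest and smallest eigenvalues of $A$. If $r\ge1$, let $\sigma_1$ and $\sigma_r$ be the largest and smallest nonzero singular values of $B$. For every unit vector $x\in\mathbb C^n$ and every $y\in\operatorname{range}(B)$, we then have

$$
\eta_n\le x^*Ax\le\eta_1,\qquad \|Bx\|\le\sigma_1,\qquad \|B^Ty\|\ge\sigma_r\|y\|.
$$

**Lemma 2.1** *The eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ consist of $m-r$ zeros and $n+r$ numbers $\lambda=\mu/(1+\mu)$. For each such $\mu=p+iq$, with $p,q$ real, there are a unit vector $x\in\mathbb C^n$ and a vector $y\in\operatorname{range}(B)$ such that*

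$$
B^Ty=(\alpha\mu I_n-A)x,\qquad Bx=-\beta\mu y. \tag{2.1}
$$

*With $s=\beta\|y\|^2$, they satisfy*

$$
(\alpha+s)p=x^*Ax,\qquad \alpha q=sq. \tag{2.2}
$$

*In particular, $0<\alpha p\le\eta_1$.*

*Proof* Put $\mathcal D=\operatorname{diag}(\alpha I_n,\beta I_m)$ and $\mathcal K=\mathcal D^{-1}\mathcal A$. The matrix $\mathcal P_{SS}=\mathcal D(I+\mathcal K)$ is invertible because its symmetric part is positive definite. Thus $\mathcal P_{SS}^{-1}\mathcal A=(I+\mathcal K)^{-1}\mathcal K$ has the eigenvalues $\mu/(1+\mu)$, where $\mu$ runs through the eigenvalues of $\mathcal K$.

The range of $\mathcal K$ lies in $W=\mathbb C^n\times\operatorname{range}(B)$, which has dimension $n+r$. Hence the eigenvalues of $\mathcal K$ are $m-r$ zeros and the $n+r$ eigenvalues of its restriction to $W$. An eigenvector $(x,y)\in W$ satisfies (2.1). Since $B^T$ is injective on $\operatorname{range}(B)$, $x=0$ would force $y=0$. We may therefore scale so that $\|x\|=1$.

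Multiplying the first equation of (2.1) by $x^*$ and using the second gives

$$
x^*Ax=\alpha\mu-(Bx)^*y=\alpha\mu+s\bar\mu .
$$

The real and imaginary parts of this identity are (2.2). The last assertion follows from $s\ge0$ and $0<x^*Ax\le\eta_1$. □

The notation of the lemma is kept in the proofs that follow.

**Theorem 2.1** *Let $A$ be symmetric positive definite, $\operatorname{rank}(B)=r$, and $\alpha,\beta>0$. Exactly $m-r$ eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ are zero, and the other $n+r$ satisfy*

$$
\left|\lambda-\frac12\right|<\frac12 .
$$

*Proof* Each of the $n+r$ numbers $\mu$ in Lemma 2.1 has $p>0$. Hence $\lambda\ne0$ and $|2\lambda-1|=|\mu-1|/|\mu+1|<1$. □

**Theorem 2.2** *Under the assumptions of Theorem 2.1, every nonreal eigenvalue $\lambda$ of $\mathcal P_{SS}^{-1}\mathcal A$ satisfies*

$$
|\lambda-1|\le\sqrt{\frac{\alpha}{\alpha+\eta_n}} .
$$

*Proof* Here $q\ne0$, so (2.2) gives $s=\alpha$ and $2\alpha p=x^*Ax\ge\eta_n$. Therefore $|\lambda-1|^{-2}=|1+\mu|^2\ge1+2p\ge1+\eta_n/\alpha$. □

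The next statement is the conjunction of the last two.

**Theorem 2.3** *Under the assumptions of Theorem 2.1, the nonreal eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ belong to*

$$
\left\{\lambda\in\mathbb C:\ \left|\lambda-\frac12\right|<\frac12\ \text{ and }\ |\lambda-1|\le\sqrt{\frac{\alpha}{\alpha+\eta_n}}\right\}.
$$

**Theorem 2.4** *Let $A$ be symmetric positive definite, $\operatorname{rank}(B)=r\ge1$, and $\alpha,\beta>0$. Every nonzero eigenvalue $\lambda$ of $\mathcal P_{SS}^{-1}\mathcal A$, real or not, satisfies*

$$
\min\left\{\frac{\eta_n}{\alpha+\eta_n},\ \frac{\sigma_r^2}{\alpha\beta+\beta\eta_1+\sigma_r^2}\right\}\le\operatorname{Re}(\lambda)\le\frac{\beta\eta_1+\sigma_1^2}{\alpha\beta+\beta\eta_1+\sigma_1^2}.
$$

*Proof* Since $\lambda=1-1/(1+\mu)$, we have

$$
\operatorname{Re}(\lambda)=1-\frac{1+p}{(1+p)^2+q^2}=\frac{w}{1+w},\qquad\text{where } w=p+\frac{q^2}{1+p}.
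$$

The function $w/(1+w)$ is increasing for $w>0$, so the claim is equivalent to

$$
\min\left\{\frac{\eta_n}{\alpha},\ \frac{\sigma_r^2}{\beta(\alpha+\eta_1)}\right\}\le w\le\frac{\eta_1}{\alpha}+\frac{\sigma_1^2}{\alpha\beta}.
$$

*Upper bound.* By (2.2) and the second equation of (2.1),

$$
\alpha q^2=sq^2\le s|\mu|^2=\frac{\|Bx\|^2}{\beta}\le\frac{\sigma_1^2}{\beta}.
$$

Hence $w\le p+q^2\le\eta_1/\alpha+\sigma_1^2/(\alpha\beta)$.

*Lower bound.* If $\alpha p\ge\eta_n$, then $w\ge p\ge\eta_n/\alpha$. Otherwise the symmetric matrix $H=A-\alpha pI_n$ has all its eigenvalues in $(0,\eta_1]$, so $x^*H^2x\le\eta_1x^*Hx$. By (2.2), $sp=x^*Hx>0$, and thus $s>0$. The first equation of (2.1) reads $B^Ty=-(H-i\alpha qI_n)x$. Taking norms and using (2.2), we get

$$
\frac{\sigma_r^2}{\beta}\,s\le\|B^Ty\|^2=x^*H^2x+\alpha^2q^2\le s\,(\eta_1p+\alpha q^2). \tag{2.3}
$$

Now divide by $s$ and use $\alpha(1+p)\le\alpha+\eta_1$:

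$$
\frac{\sigma_r^2}{\beta}\le\eta_1p+(\alpha+\eta_1)\frac{q^2}{1+p}\le(\alpha+\eta_1)\,w .
$$

This is the required lower bound. □

**Remark 2.1**

(1) Theorems 2.1-2.4 contain the four theorems of [5] in full. The condition $r\ge1$ only ensures that $\sigma_r$ exists, and is implicit there. The nonsingular case $r=m$ is included.

(2) Eliminating $y$ from (2.1) gives the familiar quadratic $\alpha\mu^2-(x^*Ax)\mu+\|Bx\|^2/\beta=0$. It does not by itself give the lower bound, because $x$ need not be orthogonal to the null space of $B$, so the inequality $\|Bx\|\ge\sigma_r$ is not available. Estimate (2.3) works with $y$ instead, which always lies in $\operatorname{range}(B)$.

(3) The same lines give somewhat sharper bounds. If $\lambda$ is nonreal, then $|1+\mu|>1+p\ge1+\eta_n/(2\alpha)$, so $|\lambda-1|<2\alpha/(2\alpha+\eta_n)$. If $\lambda$ is real and nonzero and $r\ge1$, then $q=0$ and $\alpha p\le\eta_1$. Moreover, either $\alpha p\ge\eta_n$ or, by (2.3), $\eta_1p\ge\sigma_r^2/\beta$. Therefore

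$$
\min\left\{\frac{\eta_n}{\alpha+\eta_n},\ \frac{\sigma_r^2}{\beta\eta_1+\sigma_r^2}\right\}\le\lambda\le\frac{\eta_1}{\alpha+\eta_1}. \tag{2.4}
$$

The upper bound in (2.4) is the two-by-two block counterpart of [11], Theorem 4.2.

## 3 Numerical examples

The two examples are illustrations only and play no part in the proof.

**Example 3.1** Take $A=\operatorname{diag}(1,2)$, $B=\operatorname{diag}(1,0)$ and $\alpha=\beta=1$. The eigenvalues of $\mathcal K$ are $0$, $2$ and $(1\pm i\sqrt3)/2$, so those of $\mathcal P_{SS}^{-1}\mathcal A$ are

$$
0,\qquad \frac23,\qquad \frac12\pm\frac{\sqrt3}{6}\,i .
$$

There is $m-r=1$ zero eigenvalue. The nonreal pair has $|\lambda-1|^2=1/3$, below the bound $1/2$ from Theorem 2.2. The real parts of the nonzero eigenvalues lie in the interval $[1/4,3/4]$ of Theorem 2.4. The nonreal pair has $\alpha p=1/2<\eta_n$, which is the case handled by (2.3).

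**Example 3.2** ([5], Example 3.1) Here $A$ consists of two copies of the five-point Laplacian with mesh size $1/17$, so $\eta_1=8\cdot17^2\cos^2(\pi/34)\approx2292.32$. Table 1 evaluates the upper bound in (2.4) for the four values of $\alpha$ used in [5]. It agrees with the reported largest real eigenvalue to four decimal places.

**Table 1 Upper bounds for the real eigenvalues in Example 3.2 (the second and fourth columns are taken from [5], Table 1)**

| $\alpha$ | Theorem 2.4 | Bound (2.4) | Largest real eigenvalue |
|---|---|---|---|
| 1.9683 | 0.9993 | 0.9991 | 0.9991 |
| 7.8732 | 0.9970 | 0.9966 | 0.9966 |
| 13.7782 | 0.9948 | 0.9940 | 0.9940 |
| 19.6831 | 0.9926 | 0.9915 | 0.9915 |

## 4 Conclusion

For a symmetric positive definite leading block and positive shifts, all the eigenvalue bounds of Shi, Shen and Yao follow from the two equations (2.1). One inner product gives both discs. The norm of the second equation then gives the upper bound on the real parts, and the norm of the first gives the lower bound. Rank deficiency is dealt with by taking $y$ in the range of $B$.
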